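# Same Teachers, Different IDs: The Exact Range of Item Exposure in Token-Weighted On-Policy Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

KL-MOPD distills a click teacher and a value teacher into one generative recommender, weighting them differently at each position of an item's semantic ID. These IDs are a design choice. We ask how far the student's probability of an item, its *exposure*, can move when both teachers' item distributions stay fixed and only the IDs change. With equal weights, the optimal student does not move at all.

We show that the answer for token-wise weights is an explicit integral, computed by a **farthest-first** ordering of the catalog. It bounds exposure for every tokenizer and is exact when the other items are finely divisible. We then find the extreme exposures under KL-MOPD's own weights on random catalogs of $N$ items. For bounded objectives and sufficiently long IDs they are $N^{-1\pm\tanh(\Delta/4)+o(1)}$, where $\Delta$ is the range of the teachers' log-ratio. For Gaussian objectives with teachers $D$ nats apart, there is a sharp threshold at ID length $\sqrt{\log N/D}$. From this length on, the tokenizer can raise any item to $N^{-o(1)}$ or lower it to $N^{-2+o(1)}$, although both teachers give it probability $N^{-1+o(1)}$.

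## 1 Introduction

A generative recommender emits an item as a short string of tokens, called its semantic ID [2]. The tokenizer decides which items share a prefix, and hence which choice the model faces at each position.

**Token-Weighted Distillation.** Yang et al. [1] train such a model by multi-objective on-policy distillation (MOPD) from two teachers. Their method, KL-MOPD, gives more weight at each position to the teacher that is farther from the initial student there. They report offline and online gains, and give a sufficient condition for improving on equal weights. Their analysis keeps the tokenizer fixed.

**The Role of the Tokenizer.** When weights depend on position, the tokenizer decides which teacher makes which choice. Take three items, a click teacher $(0.1,0.8,0.1)$ and a value teacher $(0.1,0.1,0.8)$. Let the first token follow the value teacher and the second follow the click teacher.

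- With IDs $00,10,01$, the first item has exposure $0.9\cdot\frac12=0.45$.
- After the *other two* items exchange IDs, it has exposure $0.2\cdot\frac19\approx0.022$.

Both teachers give this item probability $0.1$ throughout. We want to know how large this effect can be for given teachers, and whether it survives when KL-MOPD chooses the weights.

**Our Approach.** We show that the log-exposure is controlled by the total variation of the teachers' log-ratio along the item's prefixes. We maximize this variation over all nested families of fractional item sets. A vanishing fraction of the catalog then suffices to steer KL-MOPD's calibration toward the required weights.

> **Our Contributions**
>
> - For arbitrary teachers and any item, we give an explicit exposure range and tokenizers that attain it up to a rounding error (Theorem 1).
> - For random bounded objectives, we find the extreme exposure exponents of KL-MOPD. The effect is polynomial in catalog size at every regularization strength (Theorem 2).
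> - For Gaussian objectives, we find these exponents as functions of ID length, with a sharp threshold at $\sqrt{\log N/D}$ tokens (Theorem 3).

## 2 Preliminaries

Section 2.1 fixes the setting, Section 2.2 defines the students, and Section 2.3 isolates the effect of the tokenizer.

### 2.1 Task Formulation

**Teachers.** Fix one request and a catalog $\mathcal I$ of $N\ge2$ items. The initial student $\pi_0$, the click teacher $P$ and the value teacher $Q$ are positive distributions on $\mathcal I$. As in [1], we have $P\propto\pi_0e^{u_c/\beta}$ and $Q\propto\pi_0e^{u_v/\beta}$, for objectives $u_c,u_v$ and $\beta>0$. For an item $z$ and a nonempty set $C$, put
$$
w_z=\sqrt{P_zQ_z},\qquad \ell_z=\log\frac{P_z}{Q_z},\qquad X(C)=\log\frac{P(C)}{Q(C)} .
$$
We call $\ell_z$ the *level* of $z$. The value of $X$ on a disjoint union lies between its values on the parts, and $X(\mathcal I)=0$. Let $\rho=\max_z\ell_z-\min_z\ell_z$, and let $B=-\log\sum_zw_z$ be the Bhattacharyya distance between the teachers.

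**Tokenizers.** A tokenizer is an injection $\mathcal I\to\{0,\dots,K-1\}^T$. For a target item $i$, let $C_t$ be the set of items that share its first $t$ tokens. Thus $C_0=\mathcal I$ and $C_T=\{i\}$. An item distribution $\pi$ gives the $t$-th token of $i$ conditional probability $\pi(C_t)/\pi(C_{t-1})$. We hold $\pi_0,P,Q$ fixed as the tokenizer varies, and place no capacity limit on the student.

### 2.2 Token-Weighted On-Policy Distillation

Given weights $\alpha_t\in[0,1]$, the loss is
$$
\mathcal L_\alpha(\pi)=\mathbb E_{y\sim\pi}\sum_{t=1}^T\Big[\alpha_t\,\mathrm{KL}\big(\pi(\cdot|y_{<t})\,\|\,P(\cdot|y_{<t})\big)+(1-\alpha_t)\,\mathrm{KL}\big(\pi(\cdot|y_{<t})\,\|\,Q(\cdot|y_{<t})\big)\Big].
$$
Vanilla MOPD takes $\alpha_t=1/2$. KL-MOPD takes
$$
\alpha_t=\frac{d_{c,t}}{d_{c,t}+d_{v,t}},\qquad d_{c,t}=\mathbb E_{y\sim\pi_0}\mathrm{KL}\big(\pi_0(\cdot|y_{<t})\,\|\,P(\cdot|y_{<t})\big),\tag{2.1}
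$$
where $d_{v,t}$ is defined in the same way from $Q$. If both divergences vanish, $\alpha_t$ is irrelevant. We call $\gamma=\max_t|2\alpha_t-1|$ the *imbalance* of the weights.

**Two Students.** Define
$$
G(i)=\prod_{t=1}^TG_t,\qquad G_t=\Big(\frac{P(C_t)}{P(C_{t-1})}\Big)^{\alpha_t}\Big(\frac{Q(C_t)}{Q(C_{t-1})}\Big)^{1-\alpha_t}.
$$

- The *optimal student* minimizes $\mathcal L_\alpha$. Since $\mathcal L_\alpha(\pi)=\sum_z\pi(z)\log(\pi(z)/G(z))$, it is $\pi^{\rm opt}=G/Z$, where $Z=\sum_zG(z)$. The minimum loss is $-\log Z$.
- The *local student* $\pi^{\rm loc}$ normalizes the geometric mixture at each prefix. This is the policy analyzed in the appendix of [1], and it is the target when rollouts are treated as constants.

The two students differ in general, and our theorems cover both. The optimal student of vanilla MOPD is $\pi_{\rm U}(i)=w_ie^{B}$ for every tokenizer.

### 2.3 How the Tokenizer Enters

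Taking logarithms gives
$$
\log\frac{G(i)}{w_i}=\sum_{t=1}^T\Big(\alpha_t-\frac12\Big)\big(X(C_t)-X(C_{t-1})\big).\tag{2.2}
$$
The sum telescopes for constant weights. Otherwise it depends on which items share prefixes with $i$.

> **Challenge.** To make (2.2) large, $X$ must swing up and down along nested sets. Each swing uses up items, and larger sets are harder to swing. How much total movement does a given catalog allow?

## 3 Methodology

Section 3.1 describes the extremal ordering, and Section 3.2 states what it attains.

### 3.1 The Farthest-First Flow

We build the prefix sets outward from the target. For now we allow *fractional sets*, which contain $i$ and a fraction in $[0,1]$ of each other item. The masses $P$ and $Q$ extend linearly to such sets.

Start from $S=\{i\}$. At each moment let $x=X(S)$, and let $a$ and $b$ be the highest and lowest levels among items not yet fully in $S$. The *radius* is $r=\max\{a-x,\,x-b\}$. Pour items continuously into $S$ as follows.

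- If $a-x>x-b$, the *top stream* pours an item of level $a$.
- If $a-x<x-b$, the *bottom stream* pours an item of level $b$.
- If $a-x=x-b>0$, both streams pour, in the proportion that keeps $x$ fixed.
- If $r=0$, the top stream pours everything that remains.

Each stream finishes its current item before starting another. Let $S^{(r)}$ be the set at the first moment when the radius is at most $r$, or $\mathcal I$ if there is no such moment. The **leverage** of item $i$ is
$$
W_i=\int_0^\infty\log\frac{\sqrt{P(S^{(r)})\,Q(S^{(r)})}}{w_i}\;\frac{dr}{1+\cosh r}.\tag{3.1}
$$
The flow has $O(N)$ phases, each with a closed form. After sorting the levels, $W_i$ therefore takes $O(N)$ operations to compute.

### 3.2 Analysis of the Exposure Range

**Theoretical Guarantees.** For an integer $n\ge1$, put
$$
\kappa_i=\max_{z\ne i}\max\Big\{\frac{P_z}{P_i},\frac{Q_z}{Q_i}\Big\},\qquad E_n=\frac{\log^2(1/w_i)}{n}+2\log(1+\kappa_i).
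$$

> **Theorem 1** (*Range of Item Exposure*). Fix any teachers and any item $i$.
>
> **(a)** For every tokenizer and all weights of imbalance at most $\gamma$,
> $$\Big|\log\frac{\pi^{\rm opt}(i)}{\pi_{\rm U}(i)}\Big|\le\gamma(W_i+B),\qquad-\gamma W_i\le\log\frac{\pi^{\rm loc}(i)}{w_i}\le W_i .$$
> **(b)** Let $n\ge1$, $K\ge2$ and $\alpha_t=(1+(-1)^t\gamma)/2$. For each sign there is a tokenizer of length $2n+1+\lceil\log_KN\rceil$ with
> $$\pm\log\frac{\pi^{\rm opt}(i)}{\pi_{\rm U}(i)}\ge\gamma(W_i-E_n-B).$$
> For $\gamma=1$ the two students coincide, and $\pm\log(\pi^{\rm loc}(i)/w_i)\ge W_i-E_n$.
>
> **(c)** $W_i\le\tanh(\rho/4)\log(1/w_i)+\rho/2$.

The proof is in Appendix A. Part (a) holds with the same proof for weights that depend on the prefix.

**Exactness.** Splitting each other item into many equal copies preserves $W_i$, $w_i$ and $B$, and sends $\kappa_i$ to zero. In this limit the extreme local exposures, over all tokenizers and weights, are exactly $w_ie^{\pm W_i}$. Without splitting, they are determined within a factor $(1+\kappa_i)^2$. For the optimal student, the extreme log-ratios to $\pi_{\rm U}(i)$ in the limit are $\pm\gamma W_i$, up to $\gamma B$.

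In the opening example, $W_i=\frac79\log10$. The resulting range is about $[0.017,\,0.60]$.

## 4 KL-MOPD on Random Catalogs

Theorem 1(b) prescribes the weights, whereas KL-MOPD computes them from the tokenizer. We now impose (2.1).

### 4.1 Setup

Let $\pi_0$ be uniform, fix $\beta>0$, and draw the pairs $(u_c(z),u_v(z))$ independently from a fixed law $\nu$. We consider two models.

- **Bounded objectives.** The support of $\nu$ is compact. For each coordinate, it contains two points that differ only in that coordinate. Let $\Delta$ be the diameter of the support of $(u_c-u_v)/\beta$. One example is the click–conversion funnel $\{(0,0),(1,0),(1,1)\}$, for which $\Delta=1/\beta$.
- **Gaussian objectives.** The law $\nu$ is Gaussian with nonsingular covariance. Let $D=\frac12\mathrm{Var}((u_c-u_v)/\beta)$, which is the limit of $\mathrm{KL}(P\|Q)$. This model goes beyond the bounded objectives of [1].

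In both models, $P_i$, $Q_i$ and $\pi_{\rm U}(i)$ are $N^{-1+o(1)}$ for every $i$.

Fix either student. Let $\pi_{\max}(i)$ and $\pi_{\min}(i)$ be its extreme exposures over all tokenizers of length $T$ and codebook size $K$, *each used with its own weights (2.1)*. The statements below hold with probability tending to one as $N\to\infty$, simultaneously for all items.

### 4.2 Results

> **Theorem 2** (*Bounded Objectives*). If $K\ge2$ and $T/\log N\to\infty$, then
> $$\pi_{\max}(i)=N^{-1+\tanh(\Delta/4)+o(1)},\qquad\pi_{\min}(i)=N^{-1-\tanh(\Delta/4)+o(1)} .$$

Here both teachers are within a constant factor of the uniform distribution. Yet the student can differ from them by a power of $N$, however large $\beta$ is.

> **Theorem 3** (*Sharp Threshold in ID Length*). In the Gaussian model, suppose that $T\sqrt{D/\log N}\to\tau\in(0,\infty)$ and $\log K/\sqrt{\log N}\to\infty$. With $(x)_+=\max\{x,0\}$,
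> $$\pi_{\max}(i)=N^{-(1-\tau)_+^2+o(1)},\qquad\pi_{\min}(i)=N^{-2+(1-\tau)_+^2+o(1)} .$$

The proofs are in Appendix B. The codebook condition permits $K=N^{o(1)}$. In both theorems the limits on exposure hold for arbitrary weights, so KL calibration leaves the worst-case exponents unchanged.

**Retrieval.** An item of probability above $1/k$ survives beam search of width $k$, because all its prefixes have probability above $1/k$. For $\tau\ge1$, a suitable tokenizer therefore makes any chosen item retrievable at width $N^{o(1)}$. This includes the item with the worst joint objective.

**Practical Scope.** The industrial catalog of [1] has $N\approx1.6\times10^8$ and $T=8$. This length equals $\sqrt{\log N/D}$ at $D\approx0.3$. The comparison only indicates scale, since our theorem is asymptotic and [1] does not report $D$.

Our tokenizers are adversarial, and we have run no experiments. A simple safeguard follows from summing (2.2) by parts:
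$$
\log\frac{G(i)}{w_i}=\Big(\alpha_T-\frac12\Big)\ell_i+\sum_{t<T}(\alpha_t-\alpha_{t+1})X(C_t).
$$
At fixed weights, changing the IDs therefore changes $\log\pi^{\rm opt}(i)$ by at most $2\rho\sum_t|\alpha_{t+1}-\alpha_t|$. The TencentGR weights implied by Table 1 of [1] are $0.24,0.27,0.47,0.69,0.78$. They are monotone, unlike those in our constructions, but the rule (2.1) does not enforce this.

## 5 Related Work

**Multi-Teacher On-Policy Distillation.** The closest work is [1], whose theorem bounds an expected objective for one tokenizer through an expansion in $1/\beta$. TrustMOPD [3] also weights teachers token by token. Di et al. [4] derive the reverse-KL optimum for weights shared across positions, including the continuation terms that distinguish it from the local mixture. Their optimum does not depend on the tokenizer. We know of no earlier result on the range of an item's probability over tokenizers.

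**Language Model Ensembles.** Chan et al. [5] and Hamidieh et al. [6] measure the gap between locally and globally normalized products. This gap is related to label bias [7]. CharED [8] obtains tokenizer invariance by ensembling characters. The dependence studied here persists under exact global normalization.

**Semantic IDs.** Chiu et al. [9] and Fan et al. [10] study popularity bias in trained generative recommenders. Our effect arises without estimation or optimization error.

**Related Mathematical Ideas.** With weights in $\{0,1\}$, the student pastes together the teachers' conditionals, as in the rectangular priors of Epstein and Schneider [11]. There the filtration is given, while we optimize it. Our alternating construction was suggested by Burkholder's zigzag martingales [12] and by Vallois's two-sided Skorokhod embedding [13]. The sorting step in Lemma A.3 parallels the optimality of likelihood-ratio quantizers [14]. The proofs do not invoke these results.

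## 6 Conclusion and Future Directions

Under token-wise weights, the student depends on the ID assignment even when the teachers do not. The farthest-first flow measures this dependence item by item, and KL-MOPD's own weights realize the extreme exponents on random catalogs. Open directions include (i) the analogue of $W_i$ for three or more teachers, and (ii) the size of the effect for learned tokenizers shared by many requests.

## Appendix A: Proof of Theorem 1

### A.1 Preliminary Results

**Chains.** A *chain* is a sequence $\{i\}=S_0\subseteq\dots\subseteq S_k$ of fractional sets. Its $t$-th *block* is $S_t\setminus S_{t-1}$, and it is *complete* if $S_k=\mathcal I$. Its *variation* is
$$V=\frac12\sum_{t=1}^k|X(S_t)-X(S_{t-1})|.$$
Let $U$ be the sum of the positive increments of $X$. For a complete chain, telescoping and the identity $\frac12|y-y'|=\frac12(y+y')-\min\{y,y'\}$ give
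$$
V=U+\frac{\ell_i}2=\log\frac1{w_i}-\sum_t\min\Big\{\log\frac{P(S_t)}{P(S_{t-1})},\ \log\frac{Q(S_t)}{Q(S_{t-1})}\Big\}.\tag{A.1}
$$

> **Lemma A.1** (*Normalizer*). We have $(1-\gamma)B\le-\log Z\le(1+\gamma)B$ and $0\le B\le\rho/2$.

*Proof.* The KL terms are nonnegative, so $(1-\gamma)\mathcal L_{1/2}\le\mathcal L_\alpha\le(1+\gamma)\mathcal L_{1/2}$. Minimize over $\pi$, using $\min\mathcal L_{1/2}=B\ge0$. Finally, $|\ell_z|\le\rho$ gives $w_z\ge P_ze^{-\rho/2}$. ∎

Write $(p,q)=(P(S),Q(S))$ along the flow. An integral marked "top" or "bot" counts only the mass poured by that stream, including when both streams are active.

> **Lemma A.2** (*Properties of the Flow*).
>
> (i) The intervals $[x-r,x+r]$ are nested and shrink over time.
>
> (ii) The top stream pours the other items of nonnegative level, and the bottom stream pours those of negative level.
>
> (iii) Put $U^*=\int_{\rm top}(dp/p-dq/q)$ and $J^*=\int_{\rm top}dq/q+\int_{\rm bot}dp/p$. Then
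> $$W_i=\int\tanh(r/2)\,d\log\sqrt{pq}=U^*+\frac{\ell_i}2=\log\frac1{w_i}-J^* .$$

*Proof.* Between two item completions, $a$ and $b$ are constant. During this time $x$ moves toward $(a+b)/2$, and stays there if it arrives. Hence there are $O(N)$ phases.

(i) While only the top stream runs, $x+r=a$ is constant and $x-r=2x-a$ is nondecreasing. The bottom stream is symmetric. The interval is constant while both run. At a completion, $x$ is unchanged and $r$ cannot increase.

(ii) Suppose the top stream runs with $a<0$. Then $x\le a<0$ and all remaining levels are negative, which forces $X(\mathcal I)<0$. Suppose the bottom stream runs with $b\ge0$. Then $x>b\ge0$ and all remaining levels are nonnegative, which forces $X(\mathcal I)>0$. Both contradict $X(\mathcal I)=0$.

(iii) Poured mass has level $x\pm r$, so $dp/p=e^{\pm r}dq/q$. For each stream, therefore,
$$\tfrac12\,|dp/p-dq/q|=\tanh(r/2)\,d\log\sqrt{pq}.$$
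We have $\tanh(r/2)=\int_0^r(1+\cosh r')^{-1}dr'$. By (i), the radius exceeds $r'$ exactly until the flow reaches $S^{(r')}$. Fubini's theorem gives the first equality. The other two follow as in (A.1). ∎

### A.2 Main Proof

**Proof Overview.** Lemma A.3 shows that no chain has more variation than the flow. Lemma A.4 rounds the flow to a short chain of ordinary sets. We then translate chains into exposures.

> **Lemma A.3** (*Optimality of Farthest-First*). Every complete chain has $V\le W_i$.

*Proof.* **Sorting the Blocks.** Fix a bound on the number of steps. By compactness, some complete chain within this bound maximizes $V$. Choose one with the fewest steps, and let $k$ be that number.

Suppose $k\ge2$. If two consecutive increments had nonnegative product, deleting the set between them would preserve $V$. So the increments are nonzero and their signs $e_t$ alternate. Near this chain,
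$$V=\sum_{t=1}^{k-1}e_tX(S_t)+\text{const}.$$

Let $t'\in\{t+1,t+2\}$ with $t'\le k$. Moving a small fraction of an item $z$ from block $t'$ to block $t$ changes $V$ at rate $e_t(c_1P_z-c_2Q_z)$, where
$$
(c_1,c_2)=\begin{cases}\Big(\frac1{P(S_t)},\ \frac1{Q(S_t)}\Big),&t'=t+1,\\[4pt]\Big(\frac1{P(S_t)}-\frac1{P(S_{t+1})},\ \frac1{Q(S_t)}-\frac1{Q(S_{t+1})}\Big),&t'=t+2.\end{cases}
$$
In both cases $c_1,c_2>0$. Neither this move nor its reverse can increase $V$. Hence, for $z$ present in block $t$ and $z'$ present in block $t'$,
$$e_t\ell_z\ge e_t\log(c_2/c_1)\ge e_t\ell_{z'}.$$

Call a block *rising* if $e_t=1$ and *falling* otherwise. The case $t'=t+2$ shows that successive rising blocks have nonincreasing levels, and successive falling blocks have nondecreasing levels. The case $(t,t')=(k-1,k)$ then places all rising blocks at or above all falling blocks. So the rising blocks consume the sorted catalog from the top, and the falling blocks consume it from the bottom. This description also holds when $k=1$.

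**Choosing the Interleaving.** Arrange the other items by level and measure them by $Q$-mass. Let $a(s)$ be the level at mass $s$ from the top, and $b(\sigma)$ the level at mass $\sigma$ from the bottom. Taking masses $s$ and $\sigma$ from the two ends, with $s+\sigma\le1-Q_i$, gives
$$
p=P_i+\int_0^se^{a}+\int_0^\sigma e^{b},\qquad q=Q_i+s+\sigma,\qquad X(s,\sigma)=\log\frac pq .
$$
Both the sorted chain and the flow move through such states. Away from finitely many values of $s$ and $\sigma$,
$$
\partial_sX=\frac{e^{a(s)}}p-\frac1q,\qquad\partial_\sigma\partial_sX=\frac1{q^2}-\frac{e^{a(s)+b(\sigma)}}{p^2}.
$$
The mixed derivative has the sign of $X(s,\sigma)-\frac12(a(s)+b(\sigma))$. Also, $b(\sigma)\le a(s)$ in the interior of the domain.

Let $s^*$ be the total $Q$-mass of the top stream, and fix a generic $s<s^*$. When the top stream passes $s$, let the flow have bottom mass $\sigma^*(s)$, center $x$ and radius $r$. Then $a(s)=x+r$. We consider two cases.

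- Let $\sigma>\sigma^*(s)$. Then $b(\sigma)\ge x-r$, so $x\le\frac12(a(s)+b(\sigma))$. The extra bottom mass has levels at most $b(\sigma)$. Hence $X(s,\sigma)\le\frac12(a(s)+b(\sigma))$.
- Let $\sigma<\sigma^*(s)$ be generic. The bottom stream passed $\sigma$ earlier, at a state $(s',\sigma)$ with $s'\le s$, center $x'$ and radius $r'$. There $x'-r'=b(\sigma)$, and Lemma A.2(i) gives $x'+r'\ge a(s)$. So $x'\ge\frac12(a(s)+b(\sigma))$. The top mass between $s'$ and $s$ has levels at least $a(s)$. Hence $X(s,\sigma)\ge\frac12(a(s)+b(\sigma))$.

Thus $\sigma^*(s)$ maximizes $\partial_sX(s,\cdot)$. The maximum is nonnegative because $a(s)\ge x$.

For $s>s^*$, Lemma A.2(ii) gives $a(s)<0$. All mass outside the state $(s,\sigma)$ then has negative level. So $X(s,\sigma)\ge0>a(s)$, and $\partial_sX<0$.

The quantity $U$ of the sorted chain is the integral of $\partial_sX$ over its rising blocks. Therefore
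$$U\le\int_0^{s^*}\partial_sX(s,\sigma^*(s))\,ds=U^*.$$
Equation (A.1) and Lemma A.2(iii) finish the proof. ∎

> **Lemma A.4** (*Rounding*). For each $n\ge1$ there is a complete chain of ordinary sets, with $2n$ steps, such that
> $$\frac12\sum_{t=1}^{2n}(-1)^{t+1}\big(X(S_t)-X(S_{t-1})\big)\ge W_i-E_n .$$

*Proof.* Divide the flow into $n$ epochs, in each of which $\log(pq)$ grows by $h=2\log(1/w_i)/n$. Let block $2l-1$ consist of the items that the top stream completes in epoch $l$. Let block $2l$ consist of those that the bottom stream completes in that epoch. Empty blocks are allowed. The alternating sum equals $\log(1/w_i)-J_Q-J_P$, where
$$
J_Q=\sum_{t\text{ odd}}\log\frac{Q(S_t)}{Q(S_{t-1})},\qquad J_P=\sum_{t\text{ even}}\log\frac{P(S_t)}{P(S_{t-1})}.
$$
By Lemma A.2(iii), it suffices to show $J_Q+J_P\le J^*+E_n$.

Write $J_Q=\int_0^{s^*}ds/\hat q(s)$. Here $\hat q(s)$ is $Q_i+s$ plus the $Q$-mass of the even blocks that precede the block containing top position $s$. Since $\hat q(s)\ge Q_i+s$,
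$$
J_Q-\int_0^{s^*}\frac{ds}{\hat q(s)+\kappa_iQ_i}\le\int_0^\infty\Big(\frac1{Q_i+s}-\frac1{(1+\kappa_i)Q_i+s}\Big)ds=\log(1+\kappa_i).
$$

Consider an epoch that starts with $q=q_0$ and top mass $s_0$. Let the top and bottom streams add $Q$-masses $\theta q_0$ and $\theta'q_0$ during it. At its start, at most one bottom item is partly poured, and that item has $Q$-mass at most $\kappa_iQ_i$. Any top mass poured in the epoch belongs to an item completed in this epoch or later. Hence $\hat q(s)+\kappa_iQ_i\ge q_0+s-s_0$ throughout the epoch, while the flow has $q\le(1+\theta')q_0+s-s_0$.

Over this epoch, it follows that
$$
\int\frac{ds}{\hat q(s)+\kappa_iQ_i}-\int_{\rm top}\frac{dq}q\le\log\frac{(1+\theta)(1+\theta')}{1+\theta+\theta'}\le2\log\cosh\frac{h_Q}2\le\frac{h_Q^2}4 .
$$
Here $h_Q=\log(1+\theta+\theta')$ is the growth of $\log q$, and the middle step is the AM–GM inequality.

The same argument applies to $J_P$, with $h_P=h-h_Q$. Since $h_P^2+h_Q^2\le h^2$, the total excess is at most $nh^2/4+2\log(1+\kappa_i)=E_n$. ∎

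*Proof of Theorem 1.* (a) The prefix sets, read backward, form a complete chain. Equation (2.2) and Lemma A.3 give $|\log(G(i)/w_i)|\le\gamma W_i$. Lemma A.1 then gives the bound for $\pi^{\rm opt}$.

For the local student, fix a position $t$ and put $g(A)=P(A)^{\alpha_t}Q(A)^{1-\alpha_t}$. By Hölder's inequality, $g$ is superadditive. Hence every local normalizer is at most one, and $\pi^{\rm loc}(i)\ge G(i)$. This proves the lower bound.

For the upper bound, let $A_0=C_t,A_1,\dots,A_k$ be the children of $C_{t-1}$. Put $R_l=A_0\cup\dots\cup A_l$ and $\Gamma_l=g(A_0)+\dots+g(A_l)$, so that $\Gamma_l\le g(R_l)$. The local token probability is $\Gamma_0/\Gamma_k$, and
$$
\min\Big\{\frac{P(R_l)}{P(R_{l-1})},\frac{Q(R_l)}{Q(R_{l-1})}\Big\}\le1+\frac{g(A_l)}{g(R_{l-1})}\le\frac{\Gamma_l}{\Gamma_{l-1}} .
$$
Insert the sets $R_l$ into the chain at every position. For this refined chain, the sum in (A.1) is at most $-\log\pi^{\rm loc}(i)$. Thus $\log(\pi^{\rm loc}(i)/w_i)\le V\le W_i$.

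(b) Take the chain of Lemma A.4. For $t\le2n$, let the $t$-th token of $z$ indicate whether $z\notin S_{2n-t}$. Then append a unique name of $\lceil\log_KN\rceil$ tokens. Finally, insert one constant token at either the front or the end. The two choices have opposite parities, so by (2.2) they give $\pm\log(G(i)/w_i)\ge\gamma(W_i-E_n)$. Now apply Lemma A.1. If $\gamma=1$, each factor of $G$ is a teacher's conditional, so both students equal $G$.

(c) Until both streams have been active, $x$ is monotone, so this period contributes at most $\rho/2$ to $W_i$. Afterward, Lemma A.2(i) gives $[x-r,x+r]\subseteq[\min_z\ell_z,\max_z\ell_z]$, so $r\le\rho/2$. Now apply Lemma A.2(iii). ∎

## Appendix B: Proofs of Theorems 2 and 3

### B.1 Preliminary Results

Throughout, "w.h.p." means with probability tending to one. In both models, w.h.p. all scores are $O(\sqrt{\log N})$ in absolute value. Hence $\rho=O(\sqrt{\log N})$, and $P_z,Q_z=N^{-1+o(1)}$ uniformly in $z$. We prove each exponent up to an error that vanishes with a fixed $\varepsilon>0$, and then let $\varepsilon\to0$.

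> **Lemma B.1** (*Steering the Calibration*). Fix $\varepsilon,\eta\in(0,1)$. In either model, the following holds w.h.p. Take any item $i$ and any chain of ordinary sets $\{i\}=S_0\subseteq\dots\subseteq S_k=R$ with variation $V$, where $|R|\le N^{1-\varepsilon}$ and $k\le\log^2N$. For each sign, each $K\ge2$ and each $T\ge k+1+2\lceil\log_KN\rceil$, there is a tokenizer for which both students with weights (2.1) satisfy
> $$\Big|\log\frac{\pi(i)}{w_i}\mp V\Big|\le(3+k\eta)\rho .$$

*Proof.* For each step $t$, compare the two teachers' conditional probabilities of $S_{t-1}$ given $S_t$. Designate the teacher with the larger one for the plus sign, and the teacher with the smaller one for the minus sign. The product of the designated conditionals, multiplied by $\sqrt{P(R)Q(R)}$, is $w_ie^{\pm V}$.

**The Tokenizer.** For step $t$, take two support points of $\nu$ that differ only in the designated teacher's objective. We fix one such pair per objective. Choose sets $A_t,A_t'$ of $n_0=\lceil N^{1-\varepsilon/2}\rceil$ items each, whose scores lie within a small constant $\delta'$ of the respective points. W.h.p. each such neighborhood holds $\Omega(N)$ items. Since $2kn_0+|R|=o(N)$, we can choose all these sets disjoint from each other and from $R$.

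Each ID has five parts.

1. One token indicates membership in $R$.
2. The next $\lceil\log_KN\rceil$ tokens encode $t$ on $A_t\cup A'_t$, and encode $0$ elsewhere.
3. For $t=k,\dots,1$, one token indicates membership in $(R\setminus S_{t-1})\cup A'_t$.
4. The next $\lceil\log_KN\rceil$ tokens name the item uniquely.
5. Constant tokens pad the ID to length $T$.

**The Weights.** At the position of step $t$ in part 3, only two prefix sets can branch, namely $S_t$ and $A_t\cup A_t'$. Consider their contributions to the divergence in (2.1) for the teacher with objective $u_j$.

The first set contributes at most
$$\frac{|R|}{N}\cdot\frac{\max u_j-\min u_j}{\beta}=O(N^{-\varepsilon}\sqrt{\log N})=o(n_0/N).$$
The second contributes $(2n_0/N)\log\cosh(\psi_j/2)$, where $\psi_j$ is that teacher's log-odds of $A_t$ against $A'_t$.

For the designated teacher, $|\psi_j|$ stays above a positive constant as $\delta'\to0$. For the other teacher, $|\psi_j|\le2\delta'/\beta$. So for small $\delta'$ and large $N$, the designated teacher has weight at least $1-\eta$.

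**The Exposure.** All values of $X$ lie in an interval of length $\rho$ that contains zero. At each position in part 3, the factors of $G(i)$ and $\pi^{\rm loc}(i)$ are therefore within a factor $e^{\eta\rho}$ of the designated conditional. Their first factors are within $e^{2\rho}$ of $\sqrt{P(R)Q(R)}$. All their other factors equal one. Finally, $0\le-\log Z\le\rho$ by Lemma A.1. ∎

### B.2 Proof of Theorem 2

**Limits on Exposure.** Here $\rho\le\Delta$, $B\le\Delta/2$ and $w_i=\Theta(1/N)$. Theorem 1(a) and (c) give the upper bound on $\pi_{\max}$ and the lower bound on $\pi_{\min}$.

**Attainment.** Fix $\varepsilon<\min\{1,\Delta/2\}$. Let $R$ consist of $i$ and two groups of $\lfloor N^{1-\varepsilon}/3\rfloor$ other items. In the first group, $(u_c-u_v)/\beta$ is within $\varepsilon$ of the top of its support. In the second, it is within $\varepsilon$ of the bottom. W.h.p. such groups exist for every $i$.

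Run the flow on the catalog $R$, with both teachers conditioned on $R$. Conditioning shifts $X$ by a constant, so it preserves variations. In this catalog, $w_i=\Theta(N^{-1+\varepsilon})$ and $\kappa_i=O(1)$.

Until one group is exhausted, the radius is at least $(a-b)/2\ge\Delta/2-\varepsilon$. For smaller $r$, the set $S^{(r)}$ therefore contains a whole group, and has mass $\Omega(1)$ under both conditioned teachers. By (3.1), the leverage of $i$ in $R$ is at least
$$
(1-\varepsilon)\tanh(\Delta/4-\varepsilon/2)\log N-O(1).
$$

Apply Lemma A.4 with $n=\lceil\varepsilon^{-1}\log N\rceil$. It gives a chain whose variation is at least this amount minus $\varepsilon\log N+O(1)$. Lemma B.1 with $\eta=\varepsilon^2$ realizes either sign, with a further error of $O(\varepsilon\log N)$. The required length is $O(\varepsilon^{-1}\log N)$, which is at most $T$ for large $N$. ∎

### B.3 Proof of Theorem 3

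Put $M=2\sqrt{D\log N}$ and $\delta=\sqrt{D/\log N}$. Then $M=2\delta\log N$ and $T\delta\to\tau$. Fix $\varepsilon\in(0,1/2)$.

**Counting Items.** W.h.p. the following hold uniformly in $m$.

- **(G1)** For $m\in[0,2]$, at most $N^{1-m^2+o(1)}$ items have $|\ell_z|\ge mM$.
- **(G2)** For $m\in[0,1-\varepsilon]$, each of the intervals $\pm[mM,mM+1]$ contains the levels of at least $N^{1-m^2-o(1)}$ items.

To see this, write $\ell_z=\xi_z+c_N$. The $\xi_z$ are independent $\mathcal N(0,2D)$ variables, and $c_N$ converges by the law of large numbers. W.h.p. every $\xi_z$ lies in $[-3M,3M]$. Cover this range by $O(\sqrt{\log N})$ cells of length $1/2$. A cell at distance $mM$ from zero has expected count $N^{1-m^2+o(1)}$.

By Markov's inequality and a union bound, w.h.p. no count exceeds $\log N$ times its mean. By Chernoff's bound, w.h.p. every cell with mean at least $N^{\varepsilon/2}$ has at least half its mean. These two facts give (G1) and (G2).

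**Limits on Exposure.** Take any tokenizer and any weights. Define $m_t\ge0$ by
$$\sqrt{P(C_t)Q(C_t)}=N^{-m_t^2}.$$
Then $0=m_0\le\dots\le m_T=1+o(1)$. Both $P(C_t)$ and $Q(C_t)$ are $N^{-m_t^2+o(1)}$.

Put $\lambda_t=(m_t+\varepsilon)M$. By (G1), the items with $|\ell_z|>\lambda_t$ have total mass at most $N^{-(m_t+\varepsilon)^2+o(1)}$ under each teacher. So at least half of $P(C_t)$, and at least half of $Q(C_t)$, lies on items with $|\ell_z|\le\lambda_t$. Consequently, for all $\alpha\in[0,1]$,
$$
|X(C_t)|\le\lambda_t+\log2,\qquad\sum_{z\in C_t}P_z^\alpha Q_z^{1-\alpha}\ge\tfrac12\sqrt{P(C_t)Q(C_t)}\,e^{-\lambda_t/2}.\tag{B.1}
$$
For the second inequality, the sum is at least both $\frac12P(C_t)e^{-(1-\alpha)\lambda_t}$ and $\frac12Q(C_t)e^{-\alpha\lambda_t}$. Take their geometric mean.

Let $H_t$ be the $t$-th factor of $\pi^{\rm loc}(i)$. Let $\bar g_t=N^{-(m_t^2-m_{t-1}^2)}$ be the geometric mean of the teachers' conditionals, so that $\prod_t\bar g_t=w_i$. We have two sets of bounds:
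$$
\bar g_t^{\,2}\le G_t\le H_t\le1,\qquad \tfrac12e^{-(\lambda_t+\lambda_{t-1})/2}\le\frac{G_t}{\bar g_t}\le\frac{H_t}{\bar g_t}\le3e^{(\lambda_t+\lambda_{t-1})/2}.
$$
The first holds because conditionals are at most one. The second follows from (B.1). For its upper end, superadditivity bounds the sum of $g$ over the children of $C_{t-1}$ from below by the sum over its items.

Hence, for $F_t\in\{G_t,H_t\}$,
$$
\Big|\log\frac{F_t}{\bar g_t}\Big|\le(m_t+m_{t-1})\min\{m_t-m_{t-1},\,\delta\}\log N+\varepsilon M+\log3 .
$$
The coefficient of $\log N$ is the integral of $2m$ over a centered subinterval of $[m_{t-1},m_t]$ of length at most $\delta$. These subintervals have disjoint interiors, lie in $[0,1+o(1)]$, and have total length at most $\tau+o(1)$. Since $2m$ is increasing, their integrals sum to at most $1-(1-\tau)_+^2+o(1)$.

Also $|\log Z|\le\rho=o(\log N)$. Summing over $t$ gives, for both students,
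$$
\Big|\log\frac{\pi(i)}{w_i}\Big|\le\big(1-(1-\tau)_+^2+2\tau\varepsilon+o(1)\big)\log N .
$$

**Attainment.** We now redefine
$$
m_0=1-\varepsilon,\qquad m_t=m_0-t\delta,\qquad\lambda_t=m_tM,\qquad k=\lfloor m_0\min\{\tau,1\}/\delta\rfloor ,
$$
so that $m_k\ge0$. Starting from $S_0=\{i\}$, build $S_1,\dots,S_k$ as follows.

- For odd $t$, add unused items with levels in $[\lambda_t,\lambda_t+1]$ until their $Q$-mass first reaches $Q(S_{t-1})$.
- For even $t$, add unused items with levels in $[-\lambda_t-1,-\lambda_t]$ until their $P$-mass first reaches $P(S_{t-1})$.

Each completed step gives $(-1)^{t+1}X(S_t)\ge\lambda_t-\log2$.

We check by induction that the items do not run out. Let $\mu=\max_z\max\{P_z,Q_z\}$ and $\zeta_t=\max\{P(S_t),Q(S_t),\mu\}$. A step adds at most $2\zeta_{t-1}$ under the teacher used in its stopping rule, and at most $2e^{\lambda_t+1}\zeta_{t-1}$ under the other. Thus $\zeta_t\le e^{\lambda_t+2}\zeta_{t-1}$. Since $\lambda_t\le(m_{t-1}^2-m_t^2)\log N$ and $k=O(\sqrt{\log N})$,
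$$
\zeta_t\le\mu e^{2k}N^{m_0^2-m_t^2}=N^{m_0^2-1-m_t^2+o(1)} .
$$
By (G2), the interval used at step $t$ has mass at least $N^{-m_t^2-o(1)}$ under each teacher. This exceeds $2\zeta_{t-1}$, because $m_0^2-1<-\varepsilon$. At most $\zeta_{t-1}$ of it is already used, so the step can be completed.

The same bound gives $|S_k|\le N^{m_0^2+o(1)}\le N^{1-\varepsilon}$. The variation satisfies
$$
V\ge\sum_{t=2}^k\Big(\frac{\lambda_t+\lambda_{t-1}}2-\log2\Big)=(m_1^2-m_k^2)\log N-O(k).
$$
The right-hand side equals $\big((1-\varepsilon)^2(1-(1-\tau)_+^2)-o(1)\big)\log N$.

Apply Lemma B.1 with $\eta=\varepsilon$. Its error is $O(\varepsilon\log N)$. The codebook condition gives $\lceil\log_KN\rceil=o(\sqrt{\log N})$, so the required length is at most $(1-\varepsilon+o(1))T$. Both signs are thus realized. Since $w_i=N^{-1+o(1)}$, the theorem follows. ∎
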